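# Beyond the Union Bound for Best Arm Identification in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification in Multi-Agent Multi-Armed Bandits (MAMABs) whose rewards decompose over a factor graph. The MF-TaS algorithm of Vannella et al. (2023) attains a mean-field relaxation of the characteristic time $T^\star_\theta$ as $\delta\to0$. Algorithms for combinatorial bandits attain $T^\star_\theta$ itself, but at a fixed $\delta$ their guarantees cost at least order $NT^\star_\theta$ in the worst case, where $N$ is the number of agents. We show that this cost can be made sublinear in $N$. Our algorithm, DaC (Deconvolve-and-Certify), is asymptotically optimal on every factor graph. On lines, rings and strips, it runs in polynomial time and uses
$$O\Big(T^\star_\theta\Big[L+\frac{N}{\log^{1-\eta}(e+N/L)}\Big]\Big),\qquad L=\log(1/\delta),$$
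rounds in expectation, for any $\eta\in(0,1)$ and $1\le T^\star_\theta\le e^N$. On rings, we prove a worst-case lower bound of the same form with $\eta=0$. On regular graphs of large girth, we prove that the linear cost is unavoidable.

## 1. Introduction

In a MAMAB, $N$ agents each choose one of $K$ actions, and the reward is a sum of $\rho$ local terms. The learner must find the best of the $K^N$ global actions with error probability at most $\delta$. Vannella et al. (2023) proved that this takes at least $(2+o(1))T^\star_\theta\log(1/\delta)$ rounds. Their main theorem states that MF-TaS asymptotically matches a larger, mean-field quantity $T^{\rm MF}_\theta$.

The limit $\delta\to0$ says little about a large network, where $N$ far exceeds $\log(1/\delta)$. There, the dominant cost is that of ruling out exponentially many competitors. The usual approach controls the estimation errors of all competitors at once, which costs order $NT^\star_\theta$ rounds in the worst case. However, a stopping rule only needs the *largest* mean among the competitors. On narrow graphs, we show that this maximum can be estimated more accurately than by plugging in empirical means.

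**Contributions.**

*1) Sample complexity lower bounds.* At constant confidence, the worst-case cost is at least of order $T^\star_\theta N/\log N$ on rings, and $T^\star_\theta N$ on regular graphs of logarithmic girth (Theorem 4.1).

*2) Value approximation.* We estimate the value of any bounded-width dynamic program with $h$ stages and unit Gaussian noise within $h/(\log h)^{1/2-o(1)}$ (Proposition 5.2). The plug-in error can be of order $h$.

*3) The DaC algorithm.* DaC replaces $T^{\rm MF}_\theta$ by $T^\star_\theta$ in the asymptotic guarantee. It also satisfies a bound at every confidence level that is sublinear in the size of the graph (Theorem 6.1). This determines the minimax sample complexity on rings up to an arbitrarily small power of $\log(e+N/L)$ (Corollary 6.3).

## 2. Related Work

MAMABs are a special case of combinatorial semi-bandits. In that setting, Jourdan et al. (2021) obtained the asymptotic optimality that Garivier & Kaufmann (2016) had established for unstructured bandits. Tzeng et al. (2023) present an asymptotically optimal polynomial-time algorithm with polynomial guarantees at moderate confidence. We therefore do not claim the exact asymptotic constant as new. To obtain it, we use the explore-then-verify scheme of Karnin (2016), with gap rounding in the spirit of Chen et al. (2017) and Cuvelier et al. (2021).

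The closest finite-confidence results are those of Chen et al. (2017), Katz-Samuels et al. (2020) and, for semi-bandit feedback, Wagenmaker et al. (2021). The first pays for the logarithm of the number of actions and shows that some action sets require it. The other two pay for a squared Gaussian width instead. This width can be small on favorable instances, but on rings it can be of order $NT^\star_\theta$ (Remark A.1). To our knowledge, no earlier guarantee is $o(N)\,T^\star_\theta$ uniformly over the instances of a ring.

Our techniques have several origins. Logarithmic gains over plug-in estimation, and lower bounds based on two priors, are known for the $\ell_1$-norm (Lepski et al., 1999; Cai & Low, 2011). That functional is separable, whereas ours is not. Band-limited deconvolution kernels are classical (Stefanski & Carroll, 1990).

Our distinction between intervals that mix and intervals that lose a state is a weighted version of an idea of Newman (2002). His tester for width-$W$ branching programs makes $(2^W/\varepsilon)^{O(W)}$ queries; see Amir et al. (2025) for distance approximation. We need an exponent close to $2$ for every $W$. We obtain it by combining multilevel Monte Carlo (Giles, 2008; see Syed & Wang, 2023, for nested problems) with a recentering argument. The cycle expansion in App. A.2 is standard for planted models (e.g., Mossel et al., 2015).

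## 3. Problem Setting

**Model and reward structure.** Each of $N$ agents has $K\ge2$ actions, and the groups $\mathcal S_1,\dots,\mathcal S_\rho$ cover $[N]$. Playing $a\in[K]^N$ reveals independent rewards $r_e\sim\mathcal N(\theta_e(a_e),1)$, where $a_e=(a_i)_{i\in\mathcal S_e}$. We call each pair $(e,a_e)$ a *coordinate*. There are $\tilde A$ coordinates, and $\theta\in\mathbb R^{\tilde A}$.

For any $Y\in\mathbb R^{\tilde A}$, write $Y(a)=\sum_eY_e(a_e)$. The maximizer $a^\star$ of $\theta(a)$ is assumed unique. Let $\Delta(a)=\theta(a^\star)-\theta(a)$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta(a)$.

**Best arm identification.** A possibly randomized algorithm is $\delta$-PAC if, for every $\theta$, it stops at an almost surely finite time $\tau$ and errs with probability at most $\delta$. Throughout, $\delta\le1/10$ and $L=\log(1/\delta)$.

Let $\tilde\Lambda$ be the polytope of group marginals of distributions on $[K]^N$. Define
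$$V_w(a,b)=\sum_{e:a_e\ne b_e}\big(w_{e,a_e}^{-1}+w_{e,b_e}^{-1}\big),\qquad T^\star_\theta=\inf_{w\in\tilde\Lambda}\max_{a\ne a^\star}\frac{V_w(a,a^\star)}{\Delta(a)^2}.$$
By Theorem 4.1 of Vannella et al. (2023), every $\delta$-PAC algorithm satisfies
$$\mathbb E_\theta[\tau]\ge2T^\star_\theta\,\mathrm{kl}(1-\delta,\delta)\ge T^\star_\theta L.\tag{1}$$
Their quantity $T^{\rm MF}_\theta\ge T^\star_\theta$ restricts $w$ to product distributions and replaces every gap by $\Delta_{\min}$. Their Theorem 6.1 is printed without the factor $2$ of (1). We read its bound as $2T^{\rm MF}_\theta$, since the two characteristic times coincide for one agent with two actions.

**Layered representation.** Fix an order of the groups. The *bag* $B_e$ consists of the agents that belong both to some group $e'\le e$ and to some group $e''\ge e$. A *state* of layer $e$ is an assignment of actions to $B_e$. A *path* is a sequence of states of consecutive layers that agree on shared agents. The bags containing a given agent are consecutive, so global actions correspond exactly to paths through all layers.

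The *width* is $W=\max_eK^{|B_e|}$. The *span* $\lambda$ is the largest number of bags containing one agent. For a ring, listing the edges alternately in the two directions gives $W\le K^3$ and $\lambda\le3$. Lines and grid strips with a fixed number of rows also have bounded width and span, and $\rho=\Theta(N)$.

**Scans.** Let $\mathcal A_0$ be a set of $A_0$ global actions covering all coordinates. Suppose the agents can be colored with $p$ colors so that no group repeats a color. Then the actions that are constant on color classes give $A_0\le K^p$. Greedy coloring along the layers thus gives $A_0\le W$.

A *scan of size $m$* plays every action of $\mathcal A_0$ exactly $m$ times and averages $m$ observations per coordinate. It returns $Y\sim\mathcal N(\theta,I/m)$.

**Notations.** Let $s(a,b)=|\{e:a_e\ne b_e\}|$. Let $d(a)$ be the number of layers where the states of $a$ and $a^\star$ differ, and set
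$$H_\theta=\max_{a\ne a^\star}\frac{d(a)}{\Delta(a)^2}.$$
Each summand of $V_w$ is at least $4$, and at most $2A_0$ under the uniform distribution on $\mathcal A_0$. Hence
$$4\max_{a\ne a^\star}\frac{s(a,a^\star)}{\Delta(a)^2}\le T^\star_\theta\le2A_0\max_{a\ne a^\star}\frac{s(a,a^\star)}{\Delta(a)^2}.\tag{2}$$
The first bag of an agent corresponds to a group containing it, so $s(a,a^\star)\le d(a)\le\min\{\lambda s(a,a^\star),\rho\}$. Also $T^{\rm MF}_\theta\ge4\rho/\Delta_{\min}^2$. Therefore
$$\frac{T^\star_\theta}{2W}\le H_\theta\le\frac14\min\{\lambda T^\star_\theta,\ T^{\rm MF}_\theta\}.\tag{3}$$

## 4. Sample Complexity Lower Bounds

For a given factor graph and $T>0$, define
$$\mathcal R(T,\delta)=\inf_{\delta\text{-PAC algorithms}}\ \sup_{\theta:\,T^\star_\theta\le T}\mathbb E_\theta[\tau].$$

**Theorem 4.1.** *Let $K\ge3$, and let the groups be the edges of a graph on $[N]$.*

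*(a) If the graph is a ring, then for some $c=c(K)>0$,*
$$\mathcal R(T,\delta)\ge cT\Big[L+\frac N{\log(e+N/L)}\Big].$$

*(b) If the graph is connected and $D$-regular, with $D\ge64$ and girth at least $\kappa\log N$, then $\mathcal R(T,\delta)\ge cT(L+N)$ for some $c=c(K,D,\kappa)>0$.*

The proof is in App. A. For every $D$ and a suitable $\kappa>0$, arbitrarily large graphs as in (b) exist (Erdős & Sachs, 1963). Bounded degree alone therefore does not allow a sublinear cost.

## 5. Value Approximation

We first approximate the value of a dynamic program using a few precise measurements. We then simulate these measurements from two noisy scans.

**Query reduction.** A *chain* of width $W$ is a sequence of real matrices $M_1,\dots,M_n$ of compatible sizes, each with at most $W$ rows and columns. For fixed end states $z_0,z_n$, its value is
$$F=\max_{z_1,\dots,z_{n-1}}\sum_{i=1}^nM_i(z_{i-1},z_i).$$
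We are given *centers* $M^0_i$ and *radii* $r_i>0$ such that $|M_i-M_i^0|\le r_i$ entrywise. Let $U=\sum_ir_i$.

A *$(Q,b)$-oracle at scale $r$* for a number $X$ takes an accuracy $\varepsilon\in(0,1]$, costs at most $Q\varepsilon^{-b}$, and returns $\hat X$ with $\mathbb E(\hat X-X)^2\le\varepsilon^2r^2$. Different calls use independent randomness.

**Lemma 5.1.** *Fix $W\ge1$, $b\ge2$ and $g>0$. From $(Q,b)$-oracles at scale $r_i$ for the entries of each $M_i$, one can build a $(CQ,b+g)$-oracle at scale $U$ for $F$, where $C=C(W,b,g)$. Its cost is the total cost of its calls, and the cost bound holds whatever answers it receives. It runs in time polynomial in $n$ and $1/\varepsilon$.*

**Deconvolution.** Take $h$ consecutive layers of a factor graph of width $W$, with a list of allowed states for each layer. Let $F(\theta)$ be the largest total mean reward of an allowed path on these layers, assuming one exists.

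**Proposition 5.2.** *Let $\eta\in(0,1)$ and $x\ge1$. From two independent $\mathcal N(\theta,\sigma^2I)$ vectors, one can compute $\hat F$ such that, for every $\theta$, with probability at least $1-e^{-x}$,*
$$|\hat F-F(\theta)|\le C\sigma\Big[\sqrt{hx}+\frac h{\log^{(1-\eta)/2}(e+h/x)}\Big],$$
*where $C=C(W,\eta)$. For fixed $W$ and $\eta$, the running time is polynomial in $h$.*

Both results are proved in App. B. Running times count real arithmetic operations.

## 6. The DaC Algorithm

Fix $\eta\in(0,1)$ and define
$$\Psi(x)=x+\frac{\rho}{\log^{1-\eta}(e+\rho/x)}.$$
If $L\le\rho$, DaC runs phases $j=1,2,\dots$ as described in §6.1–6.3. If $L>\rho$, it runs the routine of §6.4.

### 6.1. Sampling Rule

Phase $j$ takes four fresh scans $Y^1,\dots,Y^4$ of size $2^j$. Set
$$\sigma^2=2^{-j},\qquad x_j=\log(8\rho^2W^2j^2/\delta),\qquad h=\min\{\rho,\lceil\sqrt{\rho x_j}\rceil\}.$$
The layers are partitioned into $q\le\rho/h$ intervals, called *blocks*, with lengths in $[h,2h)$.

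### 6.2. Decision Rule

For each block and each feasible pair of first and last states, store the best path on that block under $Y^1$. At most $W^{2q}$ global actions are concatenations of stored paths. The candidate $\hat a$ is the best of these under $Y^2$.

### 6.3. Stopping Rule

An *excursion* is an action $a\ne\hat a$ such that the set $I(a)$ of layers where its state differs from that of $\hat a$ is an interval. Blocks contained in $I(a)$ are *full*. The other layers of $I(a)$, of which there are fewer than $4h$, are *loose*.

For a block $J$, consider the paths on $J$ from state $y$ to state $z$ that avoid the state of $\hat a$ in every layer. Let $F_J(y,z)$ be their largest mean reward, minus the mean reward of $\hat a$ on $J$. Estimate both terms by Proposition 5.2, using $Y^3,Y^4$ and $x=x_j$, to obtain $\hat F_J(y,z)$.

For an excursion $a$ with end states $y_J,z_J$ on block $J$, define
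$$\hat g(a)=\sum_{e\text{ loose}}\big[Y^3_e(a_e)-Y^3_e(\hat a_e)\big]+\sum_{J\text{ full}}\hat F_J(y_J,z_J).$$
DaC stops and returns $\hat a$ if
$$\hat g(a)+C_1\sigma\sqrt{|I(a)|\,\Psi(x_j)}<0\quad\text{for every excursion }a.\tag{4}$$
Here $C_1=C_1(W,\eta)$ is the constant of Lemma D.1. The test requires one dynamic program for each interval $I(a)$.

### 6.4. The high-confidence routine

Let $G=\log(40K^NL)$ and $\gamma=\min\{1/20,(G/L)^{1/3}\}$. Phase $j=1,2,\dots$ has three steps.

1. Take a fresh scan $Y$ of size $m_j=\rho2^j$. Let $\hat a$ be its maximizer and $\hat\Delta(a)=Y(\hat a)-Y(a)$. Move to the next phase unless
$$\gamma\hat\Delta(a)\ge2\sqrt{G\,s(a,\hat a)/m_j}\quad\text{for all }a\ne\hat a.\tag{5}$$
2. Compute $\hat T\le(1+\gamma)T^\star_Y$ and a distribution $\pi$ on at most $\tilde A+1$ actions whose marginals $w$ satisfy $V_w(a,\hat a)\le\hat T\hat\Delta(a)^2$ for all $a$.
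3. Set $L_j=\log(2j^2/\delta)+G/\gamma^2$ and $t_j=2\hat TL_j/(1-2\gamma)^2$. Play each $a$ exactly $\lceil t_j\pi_a\rceil$ times, and let $Y'$ be the resulting empirical means. Stop and return $\hat a$ if it maximizes $Y'(a)-(1-2\gamma)Y(a)$.

### 6.5. Sample complexity guarantees

Let $\ell_\theta=\log\log(e+T^\star_\theta)$.

**Theorem 6.1.** *On every factor graph, DaC is $\delta$-PAC. For all $\theta$ and all $\delta\le1/10$,*
$$\mathbb E_\theta[\tau]\le C(1+H_\theta)\Big[L+\ell_\theta+\frac{\rho}{\log^{1-\eta}\big(e+\rho/(L+\ell_\theta)\big)}\Big],\tag{6}$$
*where $C=C(W,\eta)$. Moreover,*
$$\lim_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{L}=2T^\star_\theta,\qquad\mathbb P_\theta\Big(\limsup_{\delta\to0}\frac\tau L\le2T^\star_\theta\Big)=1.\tag{7}$$
*For fixed $W$ and $\eta$, a phase takes time polynomial in $\rho$ and $L$, besides averaging its samples.*

In the almost sure statement, runs with different $\delta$ share their noise variables (App. C.3). By (3), $H_\theta$ in (6) can be replaced by $T^\star_\theta$ when the span is bounded, and by $T^{\rm MF}_\theta$ in all cases. On wide graphs, the routine of §6.4 can be used on its own.

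**Proposition 6.2.** *For every $\delta\le1/10$, the routine of §6.4 is $\delta$-PAC. With a universal constant $C$,*
$$\mathbb E_\theta[\tau]\le2T^\star_\theta L+CA_0\big[\rho+T^\star_\theta\big(G+G^{1/3}L^{2/3}+\ell_\theta\big)\big].$$
*Given a tree decomposition with bags of at most $p$ agents, a phase takes time polynomial in $N,\rho,K^p$ and $L$, besides averaging its samples.*

**Corollary 6.3.** *Fix $K\ge3$ and $\eta\in(0,1)$, and let $1\le T\le e^N$. On the ring,*
$$c\Big[L+\frac N{\log(e+N/L)}\Big]\le\frac{\mathcal R(T,\delta)}T\le C\Big[L+\frac N{\log^{1-\eta}(e+N/L)}\Big].$$
*On the graphs of Theorem 4.1(b), with $D$ and $\kappa$ fixed, $\mathcal R(T,\delta)=\Theta(T(L+N))$.*

Proposition 6.2 is proved in App. C, and the other two results in App. D.

## 7. Conclusions

DaC is asymptotically optimal, and on narrow factor graphs it certifies the best action at a cost below that of a union bound. Our lower bounds show that this gain is nearly the largest possible and that it depends on the topology.

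The result concerns rates: $C(W,\eta)$ is large, and the deconvolution uses Gaussian noise of known variance. Open questions include (i) removing $\eta$, (ii) extending (6) to graphs of bounded treewidth, and (iii) replacing $H_\theta$ by $T^\star_\theta$ when the span is unbounded.

## A. Lower Bound Proofs

Rescaling any instance so that $T^\star_\theta=T$ and applying (1) gives $\mathcal R(T,\delta)\ge TL$. It remains to prove the terms involving $N$.

Name three of the actions $0,+1,-1$. Both constructions have the form
$$\theta_e(0,0)=m,\qquad\theta_e(y,z)=u_e(y,z)\ \text{ for }y,z\in\{\pm1\},\qquad\theta_e=-P\ \text{ elsewhere}.$$
By connectivity, every action outside $\{\mathbf 0\}\cup\{\pm1\}^N$ incurs $-P$ at least once. The uniform allocation gives $T^\star_\theta\le2K^2\rho/\Delta_{\min}^2$.

Each function $u_e$ will be a known sign pattern times $\alpha\xi_e$, where $\alpha>0$ and $\xi$ is random. For any $t>0$, the first $\lfloor t\rfloor$ rounds can then be simulated from independent statistics $Y_e\sim\mathcal N(\alpha\xi_e,1/t)$.

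We use two priors on $\xi$, with induced laws $\mathbb P_0$ and $\mathbb P_1$. Under the first, with probability at least $9/10$, we will have $a^\star=\mathbf 0$ and $T^\star_\theta\le T$. Suppose a $\delta$-PAC algorithm has $\mathbb E_\theta[\tau]\le t/4$ whenever $T^\star_\theta\le T$. Let $\mathcal E$ be the event that it returns $\mathbf 0$ by time $t$. Markov's inequality gives
$$\mathbb P_0(\mathcal E)\ge\tfrac9{10}\big(\tfrac34-\delta\big)>\tfrac12.\tag{8}$$
We now bound $t$ from below.

### A.1. Proof of Theorem 4.1(a)

We may assume $L\le c_0N$ for a small constant $c_0$, since otherwise the bound $TL$ suffices. In particular, $N$ is large.

**1) The priors.** Let $\psi\ne0$ be a real even Schwartz function whose Fourier transform $\hat\psi$ is nonnegative and supported in $\{1\le|v|\le2\}$. Then $\int\psi=0$, so we can normalize $\psi$ to make its positive and negative parts $\psi_\pm$ probability densities. The identity $|y|=\pi^{-1}\int(1-\cos vy)v^{-2}dv$ gives
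$$\int|y|\psi(y)\,dy=-\pi^{-1}\int\hat\psi(v)v^{-2}dv<0.$$
Thus $\nu_0=\psi_+$ and $\nu_1=(\psi_++\psi_-)/2$ have first absolute moments $\mu_0<\mu_1$. Under $\mathbb P_k$, draw the $\xi_i$ independently from $\nu_k$.

On the edge $(i,i+1)$, set $u_i(y,z)=\alpha\xi_iy$. Take $m=\alpha(\mu_0+\mu_1)/2$ and $P=2Nm$. Almost surely, the best action in $\{\pm1\}^N$ is unique and has value $S=\alpha\sum_i|\xi_i|$. A penalized action has value at most $Nm+S-P<S$.

Under $\mathbb P_0$, Chebyshev's inequality gives $Nm-S\ge N\alpha(\mu_1-\mu_0)/4$ with probability at least $9/10$. On that event,
$$T^\star_\theta\le\frac{32K^2}{N\alpha^2(\mu_1-\mu_0)^2}.$$
Choose $\alpha$ to make the right side equal to $T$, so that (8) holds.

Under $\mathbb P_1$, the Chernoff bound for the lower tail of a sum of nonnegative variables gives $\mathbb P_1(S\le Nm)\le e^{-cN}\le\delta$. Hence $\mathbb P_1(\mathcal E)\le2\delta$.

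**2) The divergence.** Let $\omega^2=1/(t\alpha^2)$, and let $p_\pm$ be the convolution of $\psi_\pm$ with $\mathcal N(0,\omega^2)$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}\Big(p_+,\frac{p_++p_-}2\Big)\le\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\frac12\|p_+-p_-\|_1\le Ce^{-\omega^2/4}.$$
The last step applies $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ to $\hat f(v)=\hat\psi(v)e^{-\omega^2v^2/2}$. By data processing and (8),
$$CNe^{-\omega^2/4}\ge\mathrm{kl}(1/2,2\delta)\ge\tfrac12\log\tfrac1{8\delta}\ge L/25.$$
Therefore $\omega^2\le C\log(e+N/L)$, that is, $t\ge cTN/\log(e+N/L)$. ∎

**Remark A.1.** Take the same ring with $\xi=0$, so that $T^\star_\theta\le2K^2/(Nm^2)$. With independent standard Gaussians $Z$, the width term of Wagenmaker et al. (2021) is
$$\inf_w\Big(\mathbb E\max_{a\ne a^\star}\frac1{\Delta(a)}\sum_e\Big[\frac{Z_{e,a_e}}{\sqrt{w_{e,a_e}}}-\frac{Z_{e,a^\star_e}}{\sqrt{w_{e,a^\star_e}}}\Big]\Big)^2.$$
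All actions in $\{\pm1\}^N$ have gap $Nm$. Choosing signs greedily along the ring makes the expected sum at least $(N-1)/\sqrt\pi$, for every $w$. The width term is therefore at least $c/m^2\ge c'NT^\star_\theta$.

### A.2. Proof of Theorem 4.1(b)

Set $u_e(y,z)=\alpha\xi_eyz$, $m=\alpha/2$ and $P=3\rho\alpha$. To break the sign symmetry, also assign $-P$ to all entries in which agent $1$ plays $-1$.

Under $\mathbb P_0$, the $\xi_e$ are independent uniform signs. By Hoeffding's inequality, all actions other than $\mathbf 0$ have value at most $\rho\alpha/4$, except with probability $2^Ne^{-\rho/32}\le(2/e)^N\le1/10$. Choosing $\alpha$ so that $32K^2/(\rho\alpha^2)=T$ gives (8).

Under $\mathbb P_1$, let $\xi_{ij}=z_iz_j$, where $z$ is uniform on $\{\pm1\}^N$. The unique best action is then $z_1z$, so $\mathbb P_1(\mathcal E)\le\delta$.

Put $h_e=\tanh(t\alpha Y_e)$. The likelihood ratio of $Y$ is
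$$\mathbb E_z\prod_{e=ij}(1+z_iz_jh_e)=\sum_{E}\prod_{e\in E}h_e,$$
where $E$ ranges over the edge sets in which all degrees are even. Under $\mathbb P_0$, the $h_e$ are independent and centered, with variance $v\le t\alpha^2(1+t\alpha^2)$. Every such $E$ is an edge-disjoint union of cycles, so
$$1+\chi^2=\sum_Ev^{|E|}\le\prod_{\text{cycles }O}(1+v^{|O|})\le\exp\Big(N\sum_{l\ge\kappa\log N}(Dv)^l\Big).$$
If $Dv\le\min\{1/2,e^{-2/\kappa}\}$, this is at most $e^{2/N}$. Since $N>64$, the total variation distance is then below $1/10$, which contradicts (8). Hence $t\ge c/\alpha^2\ge c'TN$. ∎

## B. Value Approximation Proofs

For an interval $I$ of steps of a chain, let $M_I$ and $M_I^0$ be the max-plus products of the corresponding matrices. Let $U_I=\sum_{i\in I}r_i$, so that $|M_I-M^0_I|\le U_I$. Define
$$\operatorname{diam}M=\max_{x,x',y,y'}\big[M(x,y)+M(x',y')-M(x,y')-M(x',y)\big].$$
We call $I$ *mixing* if $\operatorname{diam}M^0_I\le8U_I$.

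### B.1. Intervals that do not mix

A *channel* $\chi$ forbids one state in each layer. Let $M^\chi_J(x,y)$ be the best weight of a path on $J$ from $x$ to $y$ whose interior states are not forbidden. It is the value of a chain of width $W-1$.

**Lemma B.1.** *Let $I$ be non-mixing and $\varepsilon\in(0,1]$. From the centers and radii, one can compute at most $2W$ channels and a partition of $I$ into at most $2/\varepsilon+1$ intervals $J$ with the following property. The matrices*
$$M'_J=\max\big\{M_J^0-U_J,\ \max_\chi M^\chi_J\big\}$$
*satisfy $|M'_J-M^0_J|\le U_J$, and their product lies entrywise between $M_I-2\varepsilon U_I$ and $M_I$.*

*Proof.* From left to right, take a longest interval $J$ with $U_J\le\varepsilon U_I$, or a single step if there is none. Two consecutive intervals have total radius above $\varepsilon U_I$, which bounds their number. Since $M_J^0-U_J\le M_J'\le M_J$, only the lower bound on the product needs proof.

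Number the steps of $I$ from $1$ to $n$, and write $A_i=M^0_{[1,i]}$. Fix an initial state $x$. As $I$ is non-mixing, the difference of some two rows of $A_n$ has oscillation above $8U_I$. By the triangle inequality, there is an $x'$ such that
$$\varphi_i(z)=A_i(x,z)-A_i(x',z)$$
has oscillation above $4U_I$ at $i=n$. Let $\mu$ be the midpoint of the range of $\varphi_n$.

Max-plus multiplication is monotone and commutes with adding constants. So $\max\varphi_i$ is nonincreasing in $i$, and $\min\varphi_i$ is nondecreasing. Every layer $i\ge1$ therefore contains states $z_i^-$ and $z_i^+$ with
$$\varphi_i(z_i^-)<\mu-2U_I,\qquad\varphi_i(z_i^+)>\mu+2U_I.$$
The two channels associated with $x$ forbid $(z_i^-)_i$ and $(z_i^+)_i$, respectively.

Let $(z_i)$ be a path attaining $M_I(x,y)$, and let $w_i$ be the weight of its first $i$ steps under the centers. Its prefixes are optimal under $M$, so
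$$0\le A_i(x,z_i)-w_i\le2U_I.$$
Moreover, $A_i(x',z_i)-w_i$ is nondecreasing in $i$. It follows that $\varphi_{i'}(z_{i'})\le\varphi_i(z_i)+2U_I$ whenever $i'\ge i$.

Let $i_0$ be the first index with $\varphi_{i_0}(z_{i_0})\le\mu$, or $\infty$ if there is none. The path avoids $z_i^-$ before $i_0$, and avoids $z_i^+$ from $i_0$ on. It thus respects a channel on every $J$, with at most one exception. An exceptional $J$ has several steps, so $U_J\le\varepsilon U_I$. On it, $M'_J\ge M^0_J-U_J\ge M_J-2\varepsilon U_I$. ∎

### B.2. Proof of Lemma 5.1

Let $P(W,g)$ be the assertion of the lemma for all $b\ge2$, and let $P(W,\infty)$ be vacuous. We use induction on $W$. For $W=1$, every interval is mixing and the induction hypothesis is not needed.

We show that $P(W,g)$ implies $P(W,g')$ for every
$$g'>\bar g:=\frac{2g}{2+g},$$
where $\bar g=2$ if $g=\infty$. The infimum $g_0$ of the valid exponents then satisfies $g_0\le2g_0/(2+g_0)$, so $g_0=0$.

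Choose $b_1>b$ such that $b':=b_1+\bar g<b+g'$. Errors below are measured in the $L^2$ norm $\|\cdot\|_2$.

**1) Short chains.** Consider a chain of width $W$ with at most $C\varepsilon^{-2}$ steps, total radius $U$, and $(CQ,b_1)$-oracles. We claim that its value can be estimated with error $C\varepsilon U$ at cost $CQ\log(2/\varepsilon)\varepsilon^{-b'}$.

Put $\zeta=\varepsilon^{1-2/(b_1+g)}\in[\varepsilon,1]$. Estimate each entry by the median of $C\log(2/\varepsilon)$ calls of accuracy $\zeta/2$. With probability at least $1-\varepsilon^2$, every entry of every $M_i$ is estimated within $\zeta r_i$.

Use these estimates as new centers, with radii $\zeta r_i$. At the new scales, we have $(CQ\zeta^{-b_1},b_1)$-oracles. Apply $P(W,g)$ with accuracy $\varepsilon/\zeta$. If $g=\infty$, return the value of the new centers instead. Finally, clip the result to within $U$ of the value of the original centers.

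The mean squared error is at most $5\varepsilon^2U^2$. Since $(\zeta/\varepsilon)^{b_1+g}=\varepsilon^{-2}$ for finite $g$, the cost is at most $CQ\log(2/\varepsilon)\varepsilon^{-2}\zeta^{-b_1}$. The claim follows from
$$2+b_1\Big(1-\frac2{b_1+g}\Big)\le b_1+\bar g.$$

**2) Cutting a general chain.** Repeatedly remove the shortest mixing prefix, or the entire remainder if there is none. This gives pieces $I_1,\dots,I_q$, all mixing except possibly the last. Each piece is a possibly empty non-mixing interval followed by at most one step.

Fix a reference state $o$ in each layer, using the prescribed states at the two ends. Let $\Phi(s,t)$ be the value of $I_s\cup\dots\cup I_t$ between reference states, with $\Phi(0,t)=\Phi(1,t)$ and $\Phi(0,0)=0$. Put $\Gamma(s,t)=\Phi(s,t)-\Phi(s,s)$, so that $F=\Gamma(0,q)$.

For $j<q$, we have $\operatorname{diam}M_{I_j}\le12U_{I_j}$. Thus $M_{I_j}(x,y)$ is within $12U_{I_j}$ of $M_{I_j}(x,o)+M_{I_j}(o,y)-M_{I_j}(o,o)$. Substituting this in $\Phi(s,t)$ yields
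$$|\Gamma(s,t)-\Gamma(s,j)-\Gamma(j,t)|\le12U_{I_j},\qquad s<j<t.\tag{9}$$

**3) Windows.** Let $\mathcal C_0=\{1,\dots,q-1\}$. Split $\mathcal C_k$ into its two residue classes modulo $2^{k+1}$, and let $\mathcal C_{k+1}$ be the one with smaller total radius. Then
$$\sum_{j\in\mathcal C_k}U_{I_j}\le2^{-k}U.\tag{10}$$
A *window of level $k$* is a pair $\omega=(s,t)$ of consecutive elements of $\mathcal C_k\cup\{0,q\}$. It satisfies $t-s\le2^k$. Let $U_\omega$ be the total radius of the pieces $I_s,\dots,I_t$, with $I_0=\emptyset$. At each level, $\sum_\omega U_\omega\le2U$.

Apply Lemma B.1 with $\varepsilon=2^{-k}$ to the non-mixing part of each piece of $\omega$. This gives a chain with at most $C4^k$ steps and the same total radius, and changes the value by at most $2^{1-k}U_\omega$.

Each new entry is a maximum of a known number and at most $2W$ values of chains of width $W-1$. By induction, it has a $(CQ,b_1)$-oracle at scale $U_J$. Applying Step 1 to $\Phi(s,t)$ and $\Phi(s,s)$ gives an estimator $\hat\Gamma_k(\omega)$, of cost $CQ(k+1)2^{kb'}$, with
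$$\|\hat\Gamma_k(\omega)-\Gamma(\omega)\|_2\le C2^{-k}U_\omega.\tag{11}$$

**4) Multilevel sampling.** Let $\Gamma^0$ be $\Gamma$ computed from the centers, and set $D_0(\omega)=\hat\Gamma_0(\omega)-\Gamma^0(\omega)$. A window of level $k\ge1$ splits into at most two windows $\omega'$ of level $k-1$. For such a window, set
$$D_k(\omega)=\hat\Gamma_k(\omega)-\sum_{\omega'}\hat\Gamma_{k-1}(\omega').$$
By (9)–(11), there are known numbers $\beta_{k,\omega}\ge\|D_k(\omega)\|_2$ with $\sum_\omega\beta_{k,\omega}\le C2^{-k}U$.

Draw $\omega$ with probability $p_\omega\propto\beta_{k,\omega}$. Then $D_k(\omega)/p_\omega$ has mean $\sum_\omega\mathbb ED_k(\omega)$ and second moment at most $C4^{-k}U^2$.

For each $k=0,\dots,\kappa$, average $(\kappa+1)4^{\kappa-k}$ independent copies of this variable. Return the sum of these averages plus the sum of $\Gamma^0(\omega)$ over the windows of level $0$.

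The expectation telescopes to the sum of $\mathbb E\hat\Gamma_\kappa(\omega)$ over level $\kappa$. By (9)–(11), this is within $C2^{-\kappa}U$ of $F$. The variance is at most $C4^{-\kappa}U^2$. Since $b'\ge2$, the cost is at most $CQ(\kappa+1)^32^{\kappa b'}$. Taking $2^{-\kappa}$ to be a small constant multiple of the required accuracy proves $P(W,g')$.

No cost bound depends on the answers received. The recursion has depth bounded in terms of $W,b,g'$, and each call performs polynomial preprocessing and polynomially many subcalls. ∎

### B.3. Proof of Proposition 5.2

Rescale so that $\sigma=1$, and call the two vectors $Y$ and $Y'$. If $h/x$ is below a large constant $C_0(W,\eta)$, return $F(Y)$. A union bound over at most $W^h$ paths gives error at most $C\sqrt{hx}$.

From now on, $h/x\ge C_0$. Set
$$\varepsilon=(\log(h/x))^{-1/(2+2\eta)},\qquad r=\sqrt{2\log(1/\varepsilon)}\ge1,\qquad u=\theta-Y.$$
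Write $[v]$ for the coordinatewise clipping of $v$ to $[-r,r]$. The function $F$ involves at most $hW$ coordinates and is $1$-Lipschitz for the $\ell_1$ norm.

**1) Clipping.** For a standard Gaussian $Z$, we have $\mathbb E(|Z|-r)_+\le e^{-r^2/2}=\varepsilon$. By Gaussian concentration, with probability at least $1-e^{-x-2}$,
$$|F(\theta)-F(Y+[u])|\le\sum_c(|u_c|-r)_+\le hW\varepsilon+\sqrt{2hW(x+2)}.\tag{12}$$
We condition on $Y$ for the rest of the proof.

For any $v$, $F(Y+[v])$ is the value of a chain with centers determined by $Y$, radii $r$, and total radius $U\le2hr$. To see this, add dummy end states and give incompatible transitions a known, sufficiently negative weight.

**2) A query procedure.** A query $(c,j)$ asks for $[v]_c$ within $r2^{-j}$ and costs $4^j$. Correct answers provide $(4,2)$-oracles at scale $r$. Lemma 5.1 gives a procedure of accuracy $\varepsilon$ and cost at most $Q=C\varepsilon^{-2-\eta}$. Clip its output $X$ to within $U$ of $F(Y)$.

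Let $k=\lceil\log_2(Q/\varepsilon)\rceil$. Let $\xi_{c,j}$ be independent variables with density proportional to $(\sin(8\xi)/(8\xi))^{2k}$. Bounding the density by $|8\xi|^{-2k}$ in the tails, and by $(\sin1)^{2k}$ from below on $|8\xi|\le1$, gives
$$\mathbb P(|\xi_{c,j}|>1/2)\le4(16\sin^21)^{-k}\le2^{-k}.$$

Let $\mathcal G_j$ be the grid of mesh $r2^{-j}$ on $[-r,r]$. The *dithered answer* to $(c,j)$ is the point of $\mathcal G_j$ nearest to $v_c+r2^{-j}\xi_{c,j}$. A repeated query receives the same answer.

This answer is correct if $|\xi_{c,j}|\le1/2$. Replacing all other answers by $[v]_c$ gives oracles that are valid conditionally on $\xi$. The procedure makes at most $Q$ distinct queries, so this replacement changes its run with probability at most $Q2^{-k}\le\varepsilon$. Hence, under dithered answers with input $v$,
$$|\mathbb E_vX-F(Y+[v])|\le3\varepsilon U.\tag{13}$$

**3) Deconvolving a transcript.** Fix the internal randomness of the procedure and a complete sequence of answers. The probability of this sequence under input $v$ is $\prod_cf_c(v_c)$, over the queried coordinates. Here $f_c$ is the product of the probabilities of the answers concerning $c$.

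The density of $r2^{-j}\xi_{c,j}$ is entire of exponential type at most $16k2^j$. The probability of an answer has the same property, since its derivative in $v_c$ is a combination of at most two translates of that density. So $f_c$ is entire of type at most $\Omega_c=32k2^{j_c}$, where $j_c$ is the largest level queried at $c$. The cost bound gives
$$\sum_c\Omega_c^2\le1024k^2Q.$$

An entire function of type $\Omega$ that is bounded by $1$ on $\mathbb R$ satisfies $|f(y+it)|\le e^{\Omega|t|}$ (Boas, 1954, Theorem 6.2.4). With independent standard Gaussians $Z,Z'$, define the real function $\tilde f_c(y)=\mathbb Ef_c(y+iZ')$. Then
$$|\tilde f_c|\le2e^{\Omega_c^2/2},\qquad\mathbb E\tilde f_c(u_c+Z)=f_c(u_c).\tag{14}$$
The equality is the mean value property, because $Z+iZ'$ is rotation invariant.

**4) The estimator.** Run the procedure $n_0=\lceil\sqrt{hx}\rceil$ times independently. In each run, answer every new query $(c,j)$ by a *uniform* point of $\mathcal G_j$. Call a coordinate *frozen* in run $t$ if an earlier run queried it. Give run $t$ the weight
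$$\Pi_t=\prod_{(c,j)}|\mathcal G_j|\prod_{c\text{ frozen}}f_c(0)\prod_{c\text{ not frozen}}\tilde f_c(Y'_c-Y_c),$$
where the products range over the distinct queries and queried coordinates of that run. If $X_t$ is its output, return
$$\hat F=F(Y)+\frac1{n_0}\sum_{t=1}^{n_0}\Pi_t\,(X_t-F(Y)).$$
The functions $\tilde f_c$ can be evaluated within $h^{-2}$ by quadrature in polynomial time. This error is negligible in the bounds below.

Since $|\mathcal G_j|\le3^{4^j}$, (14) gives $|\Pi_t|\le6^Qe^{512k^2Q}$. Also,
$$k^2Q=O\big(\varepsilon^{-2-\eta}\log^2(1/\varepsilon)\big)=o(\log(h/x)).$$
For $C_0$ large enough, we thus have $|\Pi_t|\le(h/x)^{1/8}$.

Let $u^t$ be $u$ with the frozen coordinates set to zero. The queries do not depend on $Y'$, and earlier runs use $Y'$ only at frozen coordinates. Given the earlier runs and the current transcript, the remaining variables $Y'_c-Y_c$ are therefore independent $\mathcal N(u_c,1)$.

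By (14), the conditional mean of $\Pi_t$ is the likelihood ratio of dithered answers with input $u^t$ against uniform answers. Consequently,
$$\mathbb E\big[\Pi_t(X_t-F(Y))\mid\text{earlier runs}\big]=\mathbb E_{u^t}X-F(Y).$$
At most $n_0Q$ coordinates are frozen, so $|F(Y+[u^t])-F(Y+[u])|\le rn_0Q$. By (13) and Azuma's inequality, with probability at least $1-2e^{-x-2}$,
$$|\hat F-F(Y+[u])|\le3\varepsilon U+rn_0Q+CU(h/x)^{1/8}\sqrt{x/n_0}\le C\varepsilon rh.$$
Since $1/(2+2\eta)>(1-\eta)/2$, we have $\varepsilon r\le C\log^{-(1-\eta)/2}(e+h/x)$. Adding (12) completes the proof. ∎

## C. Analysis of the High-Confidence Routine

In this appendix, $C$ is a universal constant. We call step 3 of §6.4 a *verification*.

### C.1. Correctness and expected sample complexity

Given the scan, the variance of $Y'(\hat a)-Y'(a)$ is at most
$$\frac{V_w(a,\hat a)}{t_j}\le\frac{(1-2\gamma)^2\hat\Delta(a)^2}{2L_j}.\tag{15}$$
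Acceptance requires $Y'(\hat a)-Y'(a^\star)\ge(1-2\gamma)\hat\Delta(a^\star)$. If $\hat a\ne a^\star$, the left side has negative mean, so acceptance has probability at most $e^{-L_j}\le\delta/(2j^2)$. These probabilities sum to less than $\delta$.

Let $\mathcal E_j$ be the event that the scan of phase $j$ satisfies
$$|Y(a^\star)-Y(a)-\Delta(a)|\le2\sqrt{G\,s(a,a^\star)/m_j}\quad\text{for all }a.$$
It fails with probability at most $2K^Ne^{-G}\le\gamma$.

On $\mathcal E_j$, condition (5) forces $\hat a=a^\star$, since it would otherwise fail at $a=a^\star$. It also gives $|\hat\Delta-\Delta|\le\gamma\hat\Delta$. Hence $\hat T\le(1+\gamma)^3T^\star_\theta$. By (15), the verification then rejects with probability at most $K^Ne^{-\gamma^2L_j}\le\gamma$.

Let $j_0$ be the first phase with $m_j\ge4GT^\star_\theta/\gamma^2$. For $j\ge j_0$, (2) shows that the errors on $\mathcal E_j$ are at most $\gamma\Delta(a)/2$, so (5) holds. Phase $j$ is therefore reached with probability at most $10^{-(j-j_0)_+}$. In particular, $\tau<\infty$ almost surely. We bound three contributions to $\mathbb E_\theta[\tau]$.

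**1) Scans and rounding.** Since $\tilde A\le\rho A_0$, these cost at most
$$CA_0m_{j_0}\le CA_0(\rho+GT^\star_\theta/\gamma^2).$$

**2) Verifications on $\mathcal E_j$.** Each one stops the algorithm with probability at least $1-\gamma$, so their expected number is at most $1/(1-\gamma)$. Also $L_j\le L_{j_0}+2(j-j_0)_+$. Their expected cost is therefore at most $2(1+C\gamma)T^\star_\theta(L_{j_0}+C)$.

**3) Verifications outside $\mathcal E_j$.** By (2) and (5), every verification has $t_j\le CA_0\gamma^2m_jL_j/G$. Their expected cost is thus at most
$$CA_0m_{j_0}\gamma^3L_{j_0}/G\le CA_0\big(m_{j_0}+T^\star_\theta\log(2j_0^2)\big).$$
Here we used $\gamma^3L\le G$, and $m_{j_0}\le8GT^\star_\theta/\gamma^2$ when $j_0>1$.

Finally, $\gamma L+G/\gamma^2\le C(G+G^{1/3}L^{2/3})$ and $\log(2j_0^2)\le C(G+\ell_\theta)$. Summing the three contributions proves the bound of Proposition 6.2. ∎

### C.2. Implementation

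Make the tree decomposition rooted and binary, with $n=O(N+\rho)$ nodes, and assign each group to a node containing it. Variable elimination gives $\hat a$ and performs the acceptance test. Adding a counter for $s(a,\hat a)$ checks (5) and gives $\hat\Delta_{\min}$.

For step 2, let $c_v(a)\ge0$ be the loss from the choice made by $a$ at node $v$ of the elimination, relative to the best choice given the variables shared with the parent. These losses depend only on the bag of $v$, and they telescope to $\hat\Delta(a)=\sum_vc_v(a)$.

Put $\gamma'=\gamma/10$. Round each $c_v$ down to a multiple of $\gamma'\hat\Delta_{\min}/n$. Let $\bar\Delta(a)$ be the resulting sum, capped at $\hat\Delta_{\min}\sqrt{\rho A_0/\gamma'}$. With $w^0$ the marginals of the uniform distribution on $\mathcal A_0$, define
$$f(w)=\max_{a\ne\hat a}\frac{V_w(a,\hat a)}{\bar\Delta(a)^2},\qquad w\in\mathcal P=(1-\gamma')\tilde\Lambda+\gamma'w^0.$$

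A capped action contributes at most $2/\hat\Delta_{\min}^2\le T^\star_Y$. Every other action has $\bar\Delta\ge(1-\gamma')\hat\Delta$. Hence $\min_{\mathcal P}f\le(1-\gamma')^{-3}T^\star_Y$. Also $V_w\le f(w)\hat\Delta^2$, because $\bar\Delta\le\hat\Delta$.

Dynamic programming evaluates $f$ and a subgradient by recording the capped partial sums, which take polynomially many values. The function $\hat\Delta_{\min}^2f$ is convex, is at least $4$, and has a polynomial Lipschitz constant on $\mathcal P$. Linear optimization over $\tilde\Lambda$ is variable elimination.

With these oracles, the ellipsoid method minimizes $f$ within a factor $1+\gamma'$ and writes the solution as a mixture of at most $\tilde A+1$ vertices of $\tilde\Lambda$, in polynomial time (Grötschel et al., 1988). We take $\hat T=f(w)\le(1+\gamma)T^\star_Y$. ∎

### C.3. Almost sure upper bound

Let all runs read their noise from the same arrays, indexed by the phase, the step (scan or verification), the coordinate and the sample number. Apply the Gaussian maximal inequality and the Borel–Cantelli lemma over phases and dyadic sample sizes. Almost surely, the standardized mean of the first $n$ variables of any array in phase $j$ is $O(\sqrt{\log(2j)+\log\log(3n)})$, uniformly in $j$ and $n$.

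Fix $\theta$ and let $\delta\to0$. Then $j_0=O(\log L)$, and all sample sizes up to phase $j_0$ are $O(L)$. All standardized errors in these phases are thus $O(\sqrt{\log\log L})=o(\sqrt G)$.

For small $\delta$, every $\mathcal E_j$ with $j\le j_0$ therefore holds, and the first verification accepts by (15). Since $m_{j_0}=o(L)$ and $L_{j_0}=L+o(L)$, we obtain $\tau\le(2+o(1))T^\star_\theta L$. ∎

## D. Sample Complexity Upper Bound

The function $\Psi$ is nondecreasing. For $x,c\ge1$, it satisfies
$$\Psi(cx)\le c\Psi(x),\qquad\sqrt{\rho x}\le C\Psi(x),\qquad\Psi(x+\log\rho)\le C\Psi(x).\tag{16}$$
The first inequality follows from $\log(e+y)\le c\log(e+y/c)$. The second is immediate for $x\ge\rho$, and otherwise follows from $\log(e+y)\le C\sqrt y$ for $y\ge1$. For the third, use the first when $x\ge\log\rho$, and $\Psi(2\log\rho)\le C\Psi(1)$ otherwise.

The parameters of §6.1 consequently satisfy
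$$h+qx_j\le C\Psi(x_j),\qquad\log(e+h/x_j)\ge\tfrac12\log(e+\rho/x_j).\tag{17}$$

### D.1. Accuracy of the certificate

Let $g(a)$ be $\hat g(a)$ with $Y^3$ and $\hat F_J$ replaced by $\theta$ and $F_J$.

**Lemma D.1.** *There is a constant $C_1(W,\eta)$ such that, given $\hat a$, with probability at least $1-\delta/(2j^2)$, every excursion satisfies*
$$|\hat g(a)-g(a)|\le C_1\sigma\sqrt{|I(a)|\,\Psi(x_j)}.$$

*Proof.* The candidate is independent of $Y^3$ and $Y^4$. There are at most $\rho^2W^{4h}$ choices of an interval and of states on its loose layers. For each choice, the error in the loose sum is a centered Gaussian of variance at most $2\sigma^2|I(a)|$. Except with probability $2\rho^2e^{-x_j}$, all these errors are at most
$$2\sigma\sqrt{|I(a)|(x_j+4h\log W)}.$$

Proposition 5.2 is applied at most $2\rho W^2$ times. Suppose all applications succeed. By Cauchy–Schwarz, $|I(a)|\le\rho$ and (17), the total error on full blocks is at most
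$$C\sigma\sqrt{|I(a)|}\,\Big[\sqrt{qx_j}+\sqrt{\rho/\log^{1-\eta}(e+\rho/x_j)}\Big].$$
By (17), both errors have the required form. The total failure probability is at most $4\rho^2W^2e^{-x_j}=\delta/(2j^2)$. ∎

### D.2. Proof of Theorem 6.1

Suppose first that $L>\rho$. Then $G\le\rho\log W+\log(40L)\le CL$, $A_0\le W$, and $T^\star_\theta\le2WH_\theta$. So Proposition 6.2 gives correctness and (6). As $\delta\to0$, its remainder is $o(L)$. Together with (1) and App. C.3, this proves (7).

Now suppose that $L\le\rho$.

**1) Correctness.** Take any $a\ne\hat a$, and split the layers where their states differ into maximal intervals. All bags of a deviating agent lie in one of these intervals. Each interval therefore defines an excursion, and the gains of these excursions over $\hat a$ sum to $\theta(a)-\theta(\hat a)$.

Every excursion $a$ satisfies $g(a)\ge\theta(a)-\theta(\hat a)$. On the event of Lemma D.1, (4) thus implies that all excursions have negative gain, so $\hat a=a^\star$. Summing over the phases bounds the error probability by $\delta$.

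**2) The candidate.** For a fixed $a\ne a^\star$, a scan ranks $a$ at least as high as $a^\star$ with probability at most
$$\exp\Big(-\frac{\Delta(a)^2}{4\sigma^2s(a,a^\star)}\Big)\le\exp\Big(-\frac{2^j}{4H_\theta}\Big).$$
A path on a block with the same end states as $a^\star$ can be spliced into $a^\star$, and there are at most $\rho W^{2h}$ such paths. If $a^\star$ beats all of them under $Y^1$, it is among the stored concatenations.

There are at most $W^{2q}$ concatenations, and they are independent of $Y^2$. Hence
$$\mathbb P_\theta(\hat a\ne a^\star)\le(\rho W^{2h}+W^{2q})e^{-2^j/(4H_\theta)}.$$
By (17), this is at most $1/8$ once $2^j\ge CH_\theta\Psi(x_j)$.

**3) Acceptance.** Suppose that $\hat a=a^\star$ and that the event of Lemma D.1 holds. Given an excursion $a$, replace its segment on each full block by a path attaining $F_J$. The result is an excursion $a'$ with $I(a')=I(a)$, and
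$$g(a)=-\Delta(a')\le-\sqrt{|I(a)|/H_\theta}.$$
So (4) holds whenever $2^j>4C_1^2H_\theta\Psi(x_j)$.

**4) Summing the phases.** By Steps 2 and 3, there is a constant $C_2$ such that phase $j$ stops with probability at least $3/4$ whenever
$$2^j\ge C_2H_\theta\Psi(x_j).\tag{18}$$
Since $x_{j+1}\le2x_j$, (16) shows that (18), once true, holds in all later phases.

Let $j_1$ be the first phase with $2^j\ge C_3(1+H_\theta)\Psi(L+\ell_\theta)$, where $C_3\ge3$. By (3), $H_\theta\le\rho T^\star_\theta$, so
$$x_{j_1}\le C(\log C_3)(L+\ell_\theta+\log\rho).$$
By (16), $\Psi(x_{j_1})\le C(\log C_3)\Psi(L+\ell_\theta)$. Thus (18) holds at $j_1$ when $C_3$ is large enough.

Phase $j$ takes at most $4W2^j$ rounds, so
$$\mathbb E_\theta[\tau]\le4W\sum_{j\ge1}2^j\,4^{-(j-j_1)_+}\le C(1+H_\theta)\Psi(L+\ell_\theta).$$
This proves (6) and almost sure termination. The running time follows from Proposition 5.2, the dynamic programs of §6.2–6.3, and App. C.2. ∎

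### D.3. Proof of Corollary 6.3

The lower bounds are those of Theorem 4.1. If $T^\star_\theta\le T\le e^N$, then $\ell_\theta\le\log N+1$.

On the ring, $\rho=N$, $W\le K^3$ and $H_\theta\le T$. The upper bound follows from (6) and (16).

On a $D$-regular graph, greedy coloring gives $A_0\le K^{D+1}$, and $G\le C(N+L)$. Proposition 6.2 then gives $\mathbb E_\theta[\tau]\le CT(L+N)$. ∎
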